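# Relaxed Barrier Function Based Model Predictive Control Is Input-to-State Stable Uniformly in the Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the robustness of relaxed barrier function based model predictive control can be destroyed by tuning the barrier. We show that it cannot. For a fixed linear plant, fixed constraint directions, and a fixed horizon, the closed loop with a dead-beat tail satisfies a single global exponential input-to-state stability estimate for all barrier weights, relaxation parameters, and relaxing functions. The same estimate holds for every separable strictly convex stage cost. We also obtain uniform estimates for the Riccati based terminal cost and for sufficiently small terminal sets. A scalar example shows that the finite horizon is essential: with the exponential relaxation, the disturbance gain at horizon $N$ is exactly $2^N-1$, and the infinite-horizon optimal controller is not input-to-state stable.

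## I. Introduction

Model predictive control (MPC) computes a feedback by repeatedly solving a finite-horizon optimal control problem, and its stability is usually certified by the value function of that problem [1]. Feller and Ebenbauer [2] replace all state and input constraints by relaxed logarithmic barrier functions. The resulting problem is solvable at every state, and three of their designs are globally asymptotically stabilizing for every barrier weight $\varepsilon$ and relaxation parameter $\delta$. Constraint satisfaction and performance are recovered by making these parameters small, and a polynomial or exponential relaxing function controls how steeply violations are penalized.

Since stability holds for every tuning, it is natural to ask whether it holds *uniformly* in the tuning. The value function suggests that it does not. Under the quadratic relaxation, the value can be of order $\varepsilon\delta^{-2}\|x\|^2$ at states where the stage cost is of order $\|x\|^2$, so the certified rate tends to one as $\delta\to0$. Under the exponential relaxation, the value function is not even polynomially bounded.

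Existing results do not settle this question. Input-to-state stability (ISS) [3] was left open in [2] and established for fixed parameters in [4]; to our knowledge, that analysis is tied to the quadratic relaxation. Related results concern anytime implementations [5], hard input constraints [6], and soft constraints [7]. The integral quadratic constraints in [8] give sufficient conditions that have to be checked for the loop at hand. Closest to our question, Köhler and Zeilinger [9] point out that the Lyapunov estimates for soft-constrained MPC deteriorate for large penalties. They obtain a weight-independent rate with a different controller, in which the initial state constraint is relaxed. Finally, Pfrommer et al. [10] bound the Jacobian of a barrier based feedback independently of the barrier weight, which does not by itself give a stability margin.

In this paper, we show that the controllers of [2] need no modification. Overshoot, decay rate, and disturbance gain have bounds that do not depend on the barrier (Sections IV-B and IV-C). For the dead-beat tail, the only properties used are convexity and the fact that the stage cost penalizes finitely many fixed scalar outputs. The main tool is a rigidity property of limits of optimal plans (Section IV-A). We then derive tuning-independent robustness margins (Section IV-D) and determine the optimal constants for scalar plants (Section V).

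Throughout the paper, $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $v^i$ is the $i$-th element of a vector $v$. For a function $h$ on a compact set $\Omega$, we write $\operatorname{osc}_\Omega h=\max_\Omega h-\min_\Omega h$. The superscript $\nu$ indexes sequences.

## II. Problem Setup

We consider the system

$$x(k+1)=Ax(k)+Bu(k)+w(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and an arbitrary disturbance $w$. The compact polytopes $\{x:C_{\rm x}x\le d_{\rm x}\}$ and $\{u:C_{\rm u}u\le d_{\rm u}\}$, with positive right-hand sides, describe the constraints. Compactness implies that $C_{\rm x}$ and $C_{\rm u}$ have full column rank. The feedback $\kappa(x)$ is the first input of the solution to

$$\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+F(x_N)\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\ \ x_0=x,\tag{2}$$

and $G(x)=Ax+B\kappa(x)$ is the nominal closed-loop map.

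In [2], the stage cost is $\|x\|_Q^2+\|u\|_R^2$ plus one barrier term for each constraint. We take $Q,R\succ0$. A constraint $s\le d^i$ on a scalar output $s$ contributes

$$\varepsilon\alpha^i\big(\hat B(d^i-s)+\ln d^i-s/d^i\big).\tag{3}$$

Here $\hat B(z)=-\ln z$ for $z>\delta$, and for $z\le\delta$ it equals one of the relaxing functions

$$\beta_p(z)=\frac{p-1}{p}\Big[\Big(\frac{z-p\delta}{(p-1)\delta}\Big)^p-1\Big]-\ln\delta,\qquad \beta_e(z)=e^{1-z/\delta}-1-\ln\delta,$$

with $p\ge2$ even. The numbers $\alpha^i\ge1$ are fixed. They equal one for gradient recentering, while for weight recentering they make the linear terms cancel in the sum. A *tuning* is a triple $(\varepsilon,\delta,\beta)$ with $\varepsilon>0$ and $0<\delta\le\min_i d^i$.

**Definition 1 (Separable stage cost).** Let $\mathcal F$ be the set of strictly convex $C^1$ functions $\mathbb R\to\mathbb R$ that vanish at zero together with their derivative. Fix $C\in\mathbb R^{q\times n}$ and $D\in\mathbb R^{q\times m}$ such that $[C\ D]$ has full column rank. A separable stage cost is a function

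$$\ell(x,u)=\sum_{i=1}^q\phi_i\big((Cx+Du)^i\big),\qquad\phi\in\mathcal F^q .$$

The terms (3) belong to $\mathcal F$, and the quadratic part is a sum of squares of fixed outputs. Hence, all tunings give separable stage costs with the same $C$ and $D$.

**Definition 2 (Uniform ISS).** A family of feedbacks is uniformly ISS if there are $c\ge1$ and $\rho\in(0,1)$ such that, for every member of the family, every trajectory of (1) satisfies

$$\|x(k)\|\le c\rho^k\|x(0)\|+c\sum_{j=0}^{k-1}\rho^{k-1-j}\|w(j)\|\qquad\forall k\ge0.\tag{4}$$

We describe a prediction of length $H$ by its *plan* $\mathbf y=(y_0,\dots,y_{H-1})\in\mathbb R^{Hq}$, where $y_k=Cx_k+Du_k$. The plan determines the predicted states and inputs linearly. We write

$$\Phi(\mathbf y)=\sum_{k=0}^{H-1}\sum_{i=1}^q\phi_i(y_k^i),\qquad S\mathbf y=(y_1,\dots,y_{H-1},0).$$

The function $\Phi$ is strictly convex and coercive.

## III. Preliminary Results

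### A. Uniform Lipschitz Continuity

The first lemma is a nonlinear form of the boundedness of scaled projections due to Stewart [11] and Todd [12]; see also [10].

**Lemma 1.** *Let $L$ be a subspace of $\mathbb R^{Hq}\times\mathbb R^n$ and let $\sigma\ge1$. There is a constant $\chi$ with the following property. If $J(\mathbf y,\xi)=\Phi(\mathbf y)+\|\xi\|_P^2$ with $\phi\in\mathcal F^q$ and $I\preceq P\preceq\sigma I$, and if $\nabla J(z)$ and $\nabla J(z')$ are orthogonal to $L$, then*

$$\|z-z'\|\le\chi\operatorname{dist}(z-z',L).$$

*The same holds when the block $\xi$ is absent.*

*Proof.* Otherwise, there are $J^\nu$ and points $z^\nu\ne z'^\nu$ whose normalized differences converge to a unit vector $g\in L$. Consider the identity

$$\langle\nabla J^\nu(z^\nu)-\nabla J^\nu(z'^\nu),g\rangle=0 .$$

For large $\nu$, each entry in which the $\mathbf y$-part of $g$ is nonzero contributes a positive term, since the derivatives of the $\phi_i^\nu$ are strictly increasing. If the $\xi$-part of $g$ is nonzero, it also contributes a positive term, since $I\preceq P^\nu\preceq\sigma I$. All other contributions vanish, which is a contradiction. ∎

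### B. Criteria for Uniform Stability

**Lemma 2.** *Suppose that there are $T\ge1$, $c_1\ge1$, and numbers $\theta_k\le c_1$ with $\theta_T\le\frac12$ such that all trajectories of a family of feedbacks satisfy*

$$\|x(k)\|\le\theta_k\|x(0)\|+c_1\sum_{j<k}\|w(j)\|,\qquad0\le k\le T .$$

*Then (4) holds with $\rho=2^{-1/T}$ and $c=2c_1$.*

*Proof.* Write $k=k_0+lT$ with $0\le k_0<T$. Apply the hypothesis on $[0,k_0]$ and then on each of the $l$ remaining blocks. The initial state receives a factor of at most $c_12^{-l}\le2c_1\rho^k$. The disturbance $w(j)$ receives a factor of at most $c_12^{-\lfloor(k-1-j)/T\rfloor}\le2c_1\rho^{k-1-j}$. ∎

A *backward orbit* of a map $G$ is a sequence $(x(t))_{t\le0}$ with $x(t)=G(x(t-1))$. The next lemma adapts the classical idea of deducing exponential estimates from the absence of bounded limit trajectories, cf. [13].

**Lemma 3.** *Let $\mathcal G$ be a family of closed-loop maps with $G(0)=0$ and a common Lipschitz constant $\Gamma\ge1$. Assume that $\mathcal G$ is closed under the rescalings $G\mapsto G(r\,\cdot)/r$, $r>0$. If no locally uniform limit of maps in $\mathcal G$ has a nonzero bounded backward orbit, then the family is uniformly ISS.*

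*Proof.* It suffices to find $T$ such that $T$ nominal steps at least halve the norm, for all maps and all states. Lemma 2 then applies with $c_1=\Gamma^T$.

If no such $T$ exists, then for each $\nu$ some map in $\mathcal G$ has an orbit with $\|x^\nu(\nu)\|>\frac12\|x^\nu(0)\|>0$. Put $\theta_\nu=\nu^{1/\nu}\le2$, and let $t_\nu$ maximize $\theta_\nu^t\|x^\nu(t)\|$ over $0\le t\le\nu$. Then $\nu/2\le(2\Gamma)^{t_\nu}$, so $t_\nu\to\infty$.

After rescaling, we have $\|x^\nu(t_\nu)\|=1$ and $\|x^\nu(t_\nu-j)\|\le\theta_\nu^j$ for $0\le j\le t_\nu$. Since $\theta_\nu\to1$, the Arzelà–Ascoli theorem and a diagonal argument give a limit map with a backward orbit satisfying $\|x(t)\|\le1=\|x(0)\|$. This contradicts the assumption. ∎

## IV. Main Results

Lemma 3 reduces our question to limits of controllers. These limits need not minimize any strictly convex cost, because the slopes of the penalties may separate into infinitely many orders of magnitude. We first show that they nevertheless have no nonzero bounded backward orbits.

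### A. A Rigidity Property of Limit Plans

Fix an arbitrary subspace $L\subset\mathbb R^{Hq}$ and an arbitrary sequence $\phi^\nu\in\mathcal F^q$.

**Definition 3.** A vector $\mathbf b$ is a *limit plan* if there are $\mathbf b^\nu\to\mathbf b$ with $\nabla\Phi^\nu(\mathbf b^\nu)\perp L$. A pair $(\mathbf y,\mathbf b)$ is a *transition* if $\mathbf b-S\mathbf y\in L$. In this case, $\mathbf y$ is a predecessor of $\mathbf b$, and $\mathbf b$ is a successor of $\mathbf y$. A nonempty compact set is *backward invariant* if it contains a predecessor of each of its points.

**Lemma 4.** *If $\Omega$ is a backward invariant set of limit plans, then $\Omega=\{0\}$.*

The proof expands the costs $\Phi^\nu$ to the first order of magnitude at which they are visible along transitions. This produces a Lyapunov function on $\Omega$ that must be both constant and nonconstant.

*Proof.* Suppose that $\Omega\ne\{0\}$. All transitions below have both points in $\Omega$.

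**i) Reduction of $\Omega$.** By compactness, the intersection of a chain of backward invariant sets is backward invariant. If some backward invariant subset of $\Omega$ omits $0$, we use Zorn's lemma to replace $\Omega$ by a minimal such subset. Thus, one of two cases holds:

- (a) $0\notin\Omega$, and $\Omega$ has no proper backward invariant subset;
- (b) every backward invariant subset of $\Omega$ contains $0$.

In case (a), every point of $\Omega$ has a successor in $\Omega$, because the points that have one form a backward invariant subset. In both cases, we have the following property.

**(R)** Let $W:\Omega\to\mathbb R$ be continuous, with $W(\mathbf b)\le W(\mathbf y)$ for all transitions. In case (b), assume also that $W\ge W(0)$. Then $W$ is constant.

Indeed, the maximizers of $W$ form a backward invariant set. It equals $\Omega$ in case (a) and contains $0$ in case (b).

**ii) Moves and cells.** For a transition $(\mathbf y,\mathbf b)$, put $\mathbf a=S\mathbf y$ and $\mathbf g=\mathbf b-\mathbf a$. We index entries by $j=(k,i)$, and a function with subscript $j$ is the one belonging to output $i$. If $g_j\ne0$, we call the open interval between $a_j$ and $b_j$ a *move* of output $i$ with *destination* $b_j$.

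Let $R_i$ be the smallest interval that contains $0$ and all entries $y_k^i$ of points of $\Omega$. The last block of $S\mathbf y$ is zero. By following predecessors, we see that every such entry is reached from $0$ by a chain of at most $H$ moves. Applying this to the endpoints of $R_i$ shows that the union $U_i$ of all moves of output $i$ is $R_i$ with finitely many points removed.

We call the finitely many components of the open sets $U_i$ *cells*. There is at least one cell, since $\Omega\neq\{0\}$. Every move lies in a single cell.

In each cell $I$, fix a point $s_I$, with $s_I=0$ if $0\in I$. Let $f_i^\nu$ be the derivative of $\phi_i^\nu$. On a cell $I$ of output $i$, define

$$\lambda_i^\nu(s)=\lambda_I^\nu:=f_i^\nu(s_I),\qquad r_i^\nu(s)=f_i^\nu(s)-\lambda_I^\nu .$$

Then $s\lambda_i^\nu(s)\ge0$, and $r_i^\nu$ is strictly increasing on each cell. Put

$$\Lambda^\nu(\mathbf y)=\sum_j\int_0^{y_j}\lambda_j^\nu(s)\,ds,\qquad\Lambda_0^\nu(\mathbf y)=\sum_i\int_0^{y_0^i}\lambda_i^\nu(s)\,ds .$$

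All these integrals are nonnegative, and $\Lambda^\nu(S\mathbf y)=\Lambda^\nu(\mathbf y)-\Lambda_0^\nu(\mathbf y)$.

Consider a transition, and choose a point $s_j$ in each of its moves. For large $\nu$, we have $(b_j^\nu-s_j)g_j>0$. Monotonicity and $\mathbf g\in L$ therefore give

$$\sum_{g_j\ne0}f_j^\nu(s_j)g_j\le\langle\nabla\Phi^\nu(\mathbf b^\nu),\mathbf g\rangle=0 .$$

Since $\lambda_j^\nu$ is constant on each move, this can be written as

$$\Lambda_0^\nu(\mathbf y)+\sum_{g_j\ne0}r_j^\nu(s_j)g_j\le\Lambda^\nu(\mathbf y)-\Lambda^\nu(\mathbf b)\qquad\text{for large }\nu.\tag{5}$$

**iii) Normalization.** We select finitely many transitions. Let $e$ be the right endpoint of a cell $I$ of output $i$.

*First alternative: $e$ is the destination of a move contained in $I$.* We select a transition that has such a move.

*Second alternative: there is no such move.* Since $e\notin U_i$, no move of output $i$ then leads from a value below $e$ to a value in $[e,\infty)$. It follows that $e\le0$, because $\max R_i\ge e$ is reached from $0$. Moreover, some $\mathbf y\in\Omega$ has an entry $y_k^i<e$. In case (a), we follow $k$ successors and obtain a transition $(\mathbf y,\mathbf b)$ with $y_0^i<e$, which we select. In case (b), we select nothing.

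Left endpoints are treated symmetrically. Let $Z$ consist of the pairs $(i,s)$ for which $s$ is the midpoint of a move of output $i$ in a selected transition. Add one further pair with $s$ in a cell $I$ of output $i$ and $s\ne s_I$. Define

$$\omega^\nu=\operatorname{osc}_\Omega\Lambda^\nu+\max_{(i,s)\in Z}|r_i^\nu(s)|>0 .$$

We claim that there is a constant $M$ such that

$$\limsup_{\nu\to\infty}|r_i^\nu(s)|/\omega^\nu\le M\qquad\text{for all }i\text{ and all }s\in U_i.\tag{6}$$

We prove the upper bound on $r_i^\nu$ in a cell $I$ using its right endpoint $e$. The lower bound follows in the same way from the left endpoint.

Under the first alternative, let $j$ index the selected move, so that $g_j>0$. Apply (5) with $s_j=s$ anywhere in this move and with midpoints in all other moves. For large $\nu$, this gives

$$r_i^\nu(s)g_j\le(1+\|\mathbf g\|_1)\,\omega^\nu .$$

The constant does not depend on $s$, and $s$ may be arbitrarily close to $e$. By monotonicity, the bound extends to all $s\in I$.

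Under the second alternative, $f_i^\nu\le0$ on $I$, so $r_i^\nu\le|\lambda_I^\nu|$ there. It suffices to show that $|\lambda_I^\nu|=O(\omega^\nu)$.

- In case (a), inequality (5) with midpoints gives $\Lambda_0^\nu(\mathbf y)\le(1+\|\mathbf g\|_1)\omega^\nu$ for the selected transition. Since $y_0^i<e\le0$, the left side is at least $|\lambda_I^\nu|$ times the positive length of $I\cap(y_0^i,0)$.
- In case (b), $0\in\Omega$ gives $\Lambda^\nu(\mathbf y)\le\omega^\nu$ on $\Omega$. The same estimate applies to a point with $y_k^i<e$.

This proves (6).

**iv) The limiting Lyapunov function.** By (6) and Helly's selection theorem, along a subsequence the functions $r_i^\nu/\omega^\nu$ converge pointwise on $U_i$ to functions $r_i$. These are bounded by $M$, are nondecreasing on each cell, and vanish at the points $s_I$.

The functions $(\Lambda^\nu-\min_\Omega\Lambda^\nu)/\omega^\nu$ are bounded by one on $\Omega$ and lie in a fixed finite-dimensional space of continuous functions. Along a further subsequence, they converge uniformly to a function $\Lambda$. By the choice of $\omega^\nu$,

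$$\operatorname{osc}_\Omega\Lambda+\max_{(i,s)\in Z}|r_i(s)|=1.\tag{7}$$

We have $s\lambda_i^\nu(s)\ge0$ and $s(\lambda_i^\nu(s)+r_i^\nu(s))\ge0$. Fatou's lemma therefore yields

$$\liminf_{\nu\to\infty}\frac1{\omega^\nu}\int_0^\tau\lambda_i^\nu(s)\,ds\ge-\int_0^\tau r_i(s)\,ds\qquad\forall\tau\in R_i.\tag{8}$$

Define the continuous function

$$W(\mathbf y)=\Lambda(\mathbf y)+\sum_j\int_0^{y_j}r_j(s)\,ds .$$

In case (b), we have $\min_\Omega\Lambda^\nu=\Lambda^\nu(0)=0$, so (8) gives $W\ge0=W(0)$.

Now divide (5) by $\omega^\nu$, pass to the limit, and use (8) for the term $\Lambda_0^\nu$. For every transition, we obtain

$$W(\mathbf b)-W(\mathbf y)\le\sum_{g_j\ne0}\int_{a_j}^{b_j}\big(r_j(s)-r_j(s_j)\big)\,ds .$$

Let each $s_j$ tend to the destination $b_j$. Since $r_j$ is nondecreasing on the move, each integral has a nonpositive limit. This limit is zero only if $r_j$ is constant on the move.

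By (R), the function $W$ is constant. Hence $r_i$ is constant on every move, and therefore on every cell. As $r_i(s_I)=0$, all $r_i$ vanish. But then $\Lambda=W$ is constant, which contradicts (7). ∎

### B. Closed-Loop Stability: Terminal Set Free Approaches

*B1) Dead-beat tail and zero terminal state*

**Assumption 1.** The pair $(A,B)$ is controllable, and one of the following designs is used.

- *Dead-beat tail* [2, Sec. IV-C1]: $N\ge1$, the gain $K$ is fixed with $A_K=A+BK$ nilpotent, and $F(\xi)=\sum_{l=0}^{n-1}\ell(A_K^l\xi,KA_K^l\xi)$.
- *Zero terminal state*: $N\ge n$, and (2) carries the constraint $x_N=0$.

**Theorem 1.** *Let Assumption 1 hold. Then the family of feedbacks obtained from all $\phi\in\mathcal F^q$ is uniformly ISS. In particular, (4) holds with the same $c$ and $\rho$ for every tuning $(\varepsilon,\delta,\beta)$ and all positive constraint bounds $d_{\rm x},d_{\rm u}$.*

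*Proof.* Put $H=N+n$ for the dead-beat tail and $H=N$ for the zero terminal state. In both cases, the admissible plans, including the tail, form a subspace $\mathcal Y\subset\mathbb R^{Hq}$ with $S\mathcal Y\subset\mathcal Y$. Let $L\subset\mathcal Y$ consist of the plans with $x_0=0$. Let $E$ be a linear map that assigns to each $x$ a plan starting at $x$.

The optimal plan $\mathbf y^*(x)$ minimizes $\Phi$ on $Ex+L$. By Lemma 1, it has the Lipschitz constant $\chi\|E\|$ for every $\phi$. The same uniformity then holds for $\kappa$ and $G$, and $G(0)=0$. Replacing $\phi_i$ by $\phi_i(r\,\cdot)/r^2$ replaces $G$ by $G(r\,\cdot)/r$. Since $S\mathbf y^*(x)$ is an admissible plan starting at $G(x)$, we have

$$\mathbf y^*(G(x))-S\mathbf y^*(x)\in L.\tag{9}$$

Let now $G$ be a locally uniform limit of closed-loop maps belonging to a sequence $\phi^\nu$. Along a subsequence, the optimal plans converge locally uniformly to a continuous map $\bar{\mathbf y}$. Its values are limit plans, and it satisfies (9) with the limit $G$.

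Let $X$ be the closure of a bounded backward orbit of $G$. Every point of $X$ has a preimage in $X$, so $\bar{\mathbf y}(X)$ is backward invariant. Lemma 4 gives $\bar{\mathbf y}(X)=\{0\}$. A plan determines its initial state, so $X=\{0\}$, and Lemma 3 applies. ∎

**Remark 1.** By the common Lipschitz bound, (4) passes to every pointwise limit of these feedbacks, for instance as $\delta\to0$. It also holds, with the same constants, for arbitrary finite convex $\phi_i\ge0$ with $\phi_i(0)=0$ whenever the optimal plan is unique. To see this, approximate $\phi_i$ by its Moreau envelope plus a vanishing multiple of $s^2$; the minimizers then converge. This covers exact penalties and penalties with a dead zone.

*B2) Quadratic terminal cost*

The third design of [2] requires only stabilizability. It uses $\beta_2$ and a terminal weight that grows like $\varepsilon/\delta^2$. We first state the properties that we need.

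**Assumption 2.** A constant $\sigma>1$ is fixed. The terminal cost is $F(\xi)=\|\xi\|_P^2$, and there is a gain $K$ such that, after multiplying the entire cost by a positive number,

$$I\preceq P\preceq\sigma I,\qquad\|K\|\le\sigma,\qquad\phi_i(s)\le\sigma s^2,\qquad A_K^\top PA_K\preceq(1-\sigma^{-1})P,$$

$$\ell(\xi,K\xi)+\|A_K\xi\|_P^2\le\|\xi\|_P^2\qquad\forall\xi\in\mathbb R^n .$$

**Theorem 2.** *For fixed $N\ge1$ and $\sigma$, the family of all feedbacks satisfying Assumption 2 is uniformly ISS. If $(A,B)$ is stabilizable, then for a suitable $\sigma$ this family contains the Riccati based design of [2, Sec. IV-C2] for all $\varepsilon$ and $\delta$.*

*Proof.* We begin with the second claim. Put $\mu=\varepsilon/(2\delta^2)$. In that design, $(P,K)$ solves the Riccati equation

$$P=A_K^\top PA_K+K^\top\bar RK+\bar Q,\qquad K=-(\bar R+B^\top PB)^{-1}B^\top PA,$$

where $\bar Q=Q+\mu C_{\rm x}^\top\operatorname{diag}(\alpha_{\rm x})C_{\rm x}$ and $\bar R=R+\mu C_{\rm u}^\top\operatorname{diag}(\alpha_{\rm u})C_{\rm u}$. Since $\hat B''\le\delta^{-2}$, the term (3) is at most $\mu\alpha^is^2$. This gives the last inequality of Assumption 2.

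After division by $1+\mu$, the matrices $\bar Q$ and $\bar R$ lie on segments between fixed positive definite matrices. We can therefore scale the cost so that $I\preceq\bar Q,\bar R\preceq aI$, with $a$ independent of $\mu$, and the $\phi_i$ have a common quadratic bound. By monotonicity of the LQR cost, $I\preceq P\preceq aP_I$, where $P_I$ is the Riccati solution for identity weights. The Riccati equation also gives $K^\top K\preceq P$ and $A_K^\top PA_K\preceq P-I$. Thus, a single $\sigma$ works for all $\mu$.

For the first claim, put $H=N$ and describe a prediction by $z=(\mathbf y,\xi)$, where $\xi=x_N$. Its cost is $J(z)=\Phi(\mathbf y)+\|\xi\|_P^2$. Let $L'$ be the space of predictions starting at $0$. Lemma 1, applied to $L'$, gives a common Lipschitz constant. Assumption 2 is preserved under $\phi_i\mapsto\phi_i(r\,\cdot)/r^2$. It remains to exclude nonzero bounded backward orbits of a limit map $G$.

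Along a subsequence, $P^\nu\to P$ and $K^\nu\to K$. The convex functions $\phi_i^\nu$ converge locally uniformly, and so do the optimal predictions. Denote the limit prediction by $\bar z(x)=(\bar{\mathbf y}(x),\bar\xi(x))$. It minimizes the limit cost $J$ among predictions starting at $x$. Put $V(x)=J(\bar z(x))$, so that $V$ is continuous, $V(0)=0$, and $V\ge\|\bar\xi\|_P^2$.

Shift $\bar z(x)$ and append the input $K\bar\xi(x)$. The resulting prediction $\tilde z$ starts at $G(x)$ and satisfies $J(\tilde z)\le V(x)$. Since $J-\|\xi\|_P^2$ is convex and $\bar z(G(x))$ is a minimizer, we obtain

$$V(G(x))+\|\bar\xi(G(x))-A_K\bar\xi(x)\|_P^2\le J(\tilde z)\le V(x).\tag{10}$$

We also have the following fact.

**(Z)** If $X$ is nonempty and compact, every point of $X$ has a $G$-preimage in $X$, and $\bar\xi=0$ on $X$, then $X=\{0\}$.

Indeed, on such a set $\tilde z=(S\bar{\mathbf y}(x),0)$. Hence $\bar{\mathbf y}(X)$ is a backward invariant set of limit plans for the subspace $L=\{\mathbf g:(\mathbf g,0)\in L'\}$, and Lemma 4 applies.

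Let $x(t)$ be a bounded backward orbit and put $\xi(t)=\bar\xi(x(t))$. Summing (10) shows that $\xi(t)-A_K\xi(t-1)\to0$ as $t\to-\infty$. Since $A_K$ is a strict contraction in $\|\cdot\|_P$ and $\xi(t)$ is bounded, it follows that $\xi(t)\to0$.

Applying (Z) to the set of cluster points of $x(t)$ as $t\to-\infty$ gives $x(t)\to0$, and thus $V(x(t))\to0$. As $V(x(t))$ is nonnegative and nonincreasing in $t$, it vanishes identically. Hence $\xi(t)=0$ for all $t$. Applying (Z) to the closure of the orbit gives $x(t)=0$ for all $t$, and Lemma 3 completes the proof. ∎

### C. Closed-Loop Stability: Terminal Set Based Approaches

**Assumption 3.** The pair $(A,B)$ is controllable and $N\ge n$. The terminal cost $F:\mathbb R^n\to[0,\infty]$ is closed and convex, satisfies $F(0)=0$, and is infinite outside the ball of radius $r_f$. For every $\xi$ with $F(\xi)<\infty$, there is an input $v$ with $F(A\xi+Bv)+\ell(\xi,v)\le F(\xi)$.

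The function $F$ may depend on the tuning. The design with a nonrelaxed terminal set in [2, Sec. IV-B2] is of this form.

**Theorem 3.** *Let Assumption 3 hold.*

1. *There are $c,\rho,\gamma_f$, depending only on $A,B,C,D,N$, such that (4) holds with $\gamma_fr_f$ added to its right-hand side, for all $\phi\in\mathcal F^q$ and all $F$.*
2. *There is $\bar r>0$ such that the relaxed barrier based feedbacks, over all tunings and all $F$ with $r_f\le\bar r$, form a uniformly ISS family.*
3. *For arbitrary $r_f$, each relaxed barrier based feedback satisfies (4) with its own constants.*

*Proof.* **1.** Let $\xi$ be the optimal terminal state. The optimal plan minimizes $\Phi$ among the plans from $x$ to $\xi$. Its gradient is therefore orthogonal to the subspace $L$ of the zero terminal state design.

Its difference from the optimal plan of that design is a plan from $0$ to $\xi$. By controllability, this difference lies within a fixed multiple of $\|\xi\|$ from $L$. By Lemma 1, the two feedbacks differ by at most a fixed multiple of $r_f$. We treat this difference as a disturbance and apply Theorem 1.

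**2.** For $|z-d^i|\le d^i/2$ and every tuning, direct differentiation gives

$$\frac{4}{9(d^i)^2}\le\hat B''(z)\le\frac{4e}{(d^i)^2}.$$

Let $V$ be the value function divided by $1+\varepsilon$. It is finite and convex. There are $r_0>0$ and $0<a_1<a_2$, independent of the tuning and of $F$, such that

$$a_1\|x\|^2\le\frac{\ell(x,u)}{1+\varepsilon}\quad\forall u,\qquad V(x)\le a_2\|x\|^2,\qquad\text{whenever }\|x\|\le2r_0.\tag{11}$$

The lower bound uses $Q\succ0$ and the rank of $C_{\rm x}$. The upper bound is obtained from the plan $Ex$, which ends at the origin.

Suppose that $x$ and $x^+=G(x)+w$ have norm at most $r_0$. The usual shift argument gives $V(G(x))\le(1-a_1/a_2)V(x)$. By convexity and (11), the subgradients of $V$ at $x^+$ have norm at most $4a_2\|x^+\|$. Hence $V(x^+)\le V(G(x))+4a_2\|x^+\|\|w\|$. Using $V(x^+)\ge a_1\|x^+\|^2$, we get

$$\sqrt{V(x^+)}\le\sqrt{1-a_1/a_2}\,\sqrt{V(x)}+4a_2a_1^{-1/2}\|w\| .$$

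Thus, (4) holds with uniform constants as long as the trajectory stays in the ball of radius $r_0$.

Put $\bar r=r_0/((4c+1)\gamma_f)$ and $\Sigma_k=\|x(0)\|+\sum_{j<k}\|w(j)\|$. If $\Sigma_k<4\gamma_fr_f$, part 1 keeps the trajectory in this ball up to time $k$. Otherwise, the additive term in part 1 is at most $\Sigma_k/4$. In either case,

$$\|x(k)\|\le\Big(c'\rho'^{\,k}+\frac14\Big)\|x(0)\|+c'\sum_{j<k}\|w(j)\|$$

with uniform $c'$ and $\rho'<1$. Lemma 2 now applies.

**3.** For a fixed tuning, the terms (3) have continuous positive second derivatives. Hence (11) holds on any ball, with constants depending on the tuning and the ball. Repeat part 2 with $r_0=(4c+1)\gamma_fr_f$. ∎

### D. Closed-Loop Robustness

The uniform estimates give margins for model and measurement errors that no tuning can remove.

**Corollary 1.** *For each family in Theorems 1 and 2, there is $\eta>0$ with the following property. Let*

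$$x(k+1)=Ax(k)+Bu(k)+\Delta(k)+w(k),\qquad u(k)=\kappa\big(x(k)+v(k)\big),$$

*where $\|\Delta(k)\|\le\eta(\|x(k)\|+\|u(k)\|)$. Then an estimate (4), with $\|w(j)\|+\|v(j)\|$ in place of $\|w(j)\|$, holds with common constants for the whole family.*

*Proof.* Let $\Gamma$ be a common Lipschitz constant of the feedbacks. Relative to the nominal loop, the total disturbance has norm at most

$$\eta(1+\Gamma)\|x\|+(\|B\|+\eta)\Gamma\|v\|+\|w\| .$$

Let $h(k)\ge\|x(k)\|$ be the right-hand side of (4) for this total disturbance. Then

$$h(k+1)\le\big(\rho+c\eta(1+\Gamma)\big)h(k)+c(\|B\|+\eta)\Gamma\|v(k)\|+c\|w(k)\| .$$

Any $\eta<(1-\rho)/(c(1+\Gamma))$ suffices. ∎

## V. Example and Numerical Aspects

### A. Optimal Constants for Scalar Plants

Consider $x^+=ax+u+w$ with $a>0$, the stage cost $\phi_1(x)+\phi_2(u)$, a horizon $N\ge2$, and $x_N=0$. This coincides with the dead-beat tail design of horizon $N-1$. The *gain* of a loop is the smallest $\gamma$ such that $\sup_k|x(k)|\le\gamma\sup_k|w(k)|$ whenever $x(0)=0$.

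**Proposition 1.** *The supremum of the gain over $\phi\in\mathcal F^2$ is*

$$\gamma_N(a)=\begin{cases}(1-a)^{-1},&a<1,\\1+a+\dots+a^{N-1},&a\ge1,\end{cases}$$

*and every closed-loop map satisfies $|G(x)|\le(1-1/\gamma_N(a))|x|$.*

*Proof.* By reflection, we may assume $x_0>0$. Put $v_k=-u_k$ and $\pi_k=-\phi_2'(-v_k)$. The number $\pi_k$ increases with $v_k$ and has the same sign. The dynamics and the optimality conditions read

$$x_k=\frac{x_{k+1}+v_k}{a},\qquad\pi_{k-1}=\phi_1'(x_k)+a\pi_k\quad(1\le k\le N-1).\tag{12}$$

Backward induction from $x_N=0$ shows that all $x_k$ and $v_k$ with $k<N$ have the sign of $v_{N-1}$. They are therefore positive, and $0<x_1<ax_0$. This gives the bound on $G$ for $a<1$.

For $a\ge1$, (12) shows that $v_k$ is nonincreasing. Hence

$$x_0=\sum_{k<N}a^{-k-1}v_k\le v_0\,a^{-N}\gamma_N(a),$$

which gives $x_1=ax_0-v_0\le(1-1/\gamma_N(a))x_0$. In both cases, the gain is at most $\gamma_N(a)$.

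For sharpness, take $\phi_2=|u|^p$ and $\phi_1=\eta|x|^p$ with $p>1$. The feedback is then linear, with gain $1/(1-G(1))$. As $\eta\to0$, (12) becomes $v_{k-1}=a^{1/(p-1)}v_k$. For $a\ge1$, letting $p\to\infty$ makes all $v_k$ equal. For $a<1$, letting $p\to1$ gives $v_0\to0$. These are the equality cases of the bounds above. ∎

Note that $\gamma_N(1)=N$, whereas $\gamma_N(a)\to\infty$ as $a\uparrow1$. Thus, the constants in Theorem 1 are finite for every plant but are not locally bounded in the plant. No formula that is continuous in $(A,B)$ can bound them.

### B. The Role of the Finite Horizon

The worst case in Proposition 1 is attained by a relaxed barrier. Let $a=2$, $Q=1/4$, and $R=1$. Take the constraints $\pm x/2\le1$ and $\pm u\le1$ with $\alpha^i=1$.

**Proposition 2.** *For the relaxing function $\beta_e$ and any $\varepsilon>0$ and $\delta\in(0,1]$, the gain is exactly $2^N-1$. The infinite-horizon optimal feedback is globally asymptotically stabilizing, but a constant disturbance drives its state to infinity.*

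*Proof.* The stage cost is $\psi(x/2)+\psi(u)$, where $\psi(u)=u^2+\varepsilon\hat B(1-u)+\varepsilon\hat B(1+u)$. The derivative $\psi'$ is increasing, and $e^{-v/\delta}\psi'(v)$ has a positive limit as $v\to\infty$. Hence, there is $b>0$, independent of $N$, with $3\psi'(v)\le\psi'(v+b)$ for all $v\ge0$.

Let $x_0>0$. Since the $v_k$ are positive and nonincreasing, $x_k=\sum_{l\ge k}2^{k-l-1}v_l\le v_k$. Now (12) gives $\psi'(v_{k-1})\le3\psi'(v_k)$, and therefore $v_k\ge v_0-kb$. It follows that $x_0\ge(1-2^{-N})v_0-b$, so

$$G(x)\ge\Big(1-\frac1{2^N-1}\Big)x-2b\qquad\forall x\ge0.\tag{13}$$

A constant disturbance $w>2b$ then yields $\liminf_kx(k)\ge(2^N-1)(w-2b)$. Letting $w\to\infty$ and using Proposition 1 determines the gain.

The infinite-horizon value $V_\infty$ is a Lyapunov function for its optimal feedback. Its optimal trajectory tends to zero and can be cut off at vanishing extra cost, so the finite-horizon values $V_N$ converge to $V_\infty$. By strong convexity, the first optimal inputs differ by at most $\sqrt{2(V_N-V_\infty)}$. Hence (13) gives $G_\infty(x)\ge x-2b$ for $x\ge0$, and any constant $w>2b$ causes divergence. ∎

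The plant is controllable, the input is not bounded, and the cost is smooth and strongly convex. Nevertheless, lengthening the horizon degrades the gain exponentially. The robustness in Theorem 1 therefore comes from the finite horizon and cannot be inherited from the infinite-horizon problem.

### C. Numerical Aspects

Although Theorem 1 is proved by compactness, a uniform rate can be computed for rational data by an interpolation argument in the spirit of [14].

Consider plans $\mathbf y(0),\dots,\mathbf y(T-1)\in\mathcal Y$ linked by transitions. They are optimal for a common $\phi\in\mathcal F^q$ if and only if there are vectors $\mathbf p(t)\perp L$ with the following property: for each $i$, the numbers $0,p_k^i(t)$ are ordered exactly as the numbers $0,y_k^i(t)$, ties included. For necessity, take $\mathbf p(t)=\nabla\Phi(\mathbf y(t))$. For sufficiency, interpolate $\phi_i'$ piecewise linearly.

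Whether some cost allows $\|x(T)\|_\infty>\frac12\|x(0)\|_\infty$ is thus decided by finitely many systems of linear inequalities. Theorem 1 guarantees that the search over $T=1,2,\dots$ terminates. We make no claim about its efficiency.

## VI. Conclusion

We have shown that relaxed barrier function based MPC has an overshoot, a decay rate, and a disturbance gain that are bounded independently of the barrier. For a dead-beat tail or a zero terminal state, this holds over all separable strictly convex stage costs. The barrier parameters may therefore be chosen for constraint satisfaction and performance without losing a fixed robustness margin. The horizon cannot be treated in the same way, as the scalar example shows.

Two cases are not fully covered. For large terminal sets, our tuning-independent estimate retains an additive term. The LQR based tail of [2] is excluded because its plans are in general not closed under the shift. Explicit bounds on the constants for particular classes of plants also remain open.

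## References

[1] D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert. Constrained model predictive control: Stability and optimality. *Automatica*, 36, 2000.

[2] C. Feller and C. Ebenbauer. Relaxed logarithmic barrier function based model predictive control of linear systems. arXiv:1503.03314, 2015.

[3] Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 37, 2001.

[4] C. Feller and C. Ebenbauer. Input-to-state stability properties of relaxed barrier function based MPC. In *Proc. IFAC Conference on Nonlinear Model Predictive Control*, 2015.

[5] C. Feller and C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica*, 80, 2017.

[6] M. Castroviejo-Fernandez and J. Leung. Relaxed barrier function based model predictive control with hard input constraints. MERL Technical Report TR2026-005, 2026.

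[7] M. N. Zeilinger, M. Morari, and C. N. Jones. Soft constrained model predictive control with robust stability guarantees. *IEEE Trans. Automatic Control*, 59, 2014.

[8] P. Petsagkourakis, W. P. Heath, J. Carrasco, and C. Theodoropoulos. Robust stability of barrier-based model predictive control. *IEEE Trans. Automatic Control*, 66, 2021.

[9] J. Köhler and M. N. Zeilinger. A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

[10] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.

[11] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

[12] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38, 1990.

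[13] R. J. Sacker and G. R. Sell. Existence of dichotomies and invariant splittings for linear differential systems I. *Journal of Differential Equations*, 15, 1974.

[14] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.
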